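# A Short Proof That Width Mitigates Data Heterogeneity in FedAvg

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated averaging (FedAvg) trains one model on the heterogeneous data of several clients. The main theorem of Jian and Liu (2025) concerns FedAvg on a deep network of width $n$. It states that the divergence between clients, the displacement of the parameters, and the variation of the global and local neural tangent kernels are all $\mathcal O(n^{-1/2})$, and that the training error decays geometrically down to a floor of the same order. We give a short, self-contained proof of these five bounds. It consists of one kernel lemma, proved by a Gaussian second-moment computation, and one induction over the rounds. The proof treats gradient descent and gradient flow together, neglects no terms, and shows that the error floor can be removed.

## 1. Introduction

In federated learning (FL), several clients train a common model while each keeps its own data. The basic algorithm, FedAvg (McMahan et al., 2017), alternates local gradient descent (GD) with averaging. When the clients hold different kinds of data, their models drift apart between averaging steps, and a convergence proof has to control this drift.

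For wide networks, the neural tangent kernel (NTK) of Jacot et al. (2018) offers a way to do so. Jian and Liu (2025, Theorem 1) use it to quantify how width limits the drift. Their proof replaces GD by gradient flow and represents each local trajectory by the exponential of a nonsymmetric kernel. It then expands these exponentials, controls the averaging step with a cited Hessian bound, and discards terms of order $1/n$. It also imports from Lee et al. (2019) a width-independent Lipschitz bound for the normalized Jacobian, which already fails with two hidden layers (Appendix C). It is natural to ask how much of this is needed.

We show that all of these steps can be avoided by working with the two-point kernel $K(u,v)=\frac1nJ(u)^TJ(v)$, in which the Jacobian $J$ is evaluated at two different parameter vectors. The contributions are as follows.

- **One identity per round.** The change of the error over a round is an exact average of values of $K$ applied to the clients' errors. A triangle inequality then gives contraction, with local training and aggregation handled at once.
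- **One second moment for the kernel.** We prove directly that $K$ varies by $\mathcal O(n^{-1/2})$ near initialization, with no logarithmic loss. The only result we quote, beyond elementary calculus and probability, is the bound on the expected norm of a Gaussian matrix.
- **A stronger conclusion.** All five inequalities hold in their original form, for GD as well as for gradient flow. Moreover, the training error and the model divergence tend to zero geometrically at finite width.

## 2. Related Work

**Data Heterogeneity.** General analyses of FedAvg and its variants control drift through convexity (Khaled et al., 2019) or through a bound on the dissimilarity of the clients' gradients (Li et al., 2020). Qin et al. (2022) obtain faster rates when one model fits all clients exactly. The theorem considered here assumes instead that the limiting NTK is positive definite.

**Overparameterized FL.** Huang et al. (2021) prove linear convergence of FedAvg for two-layer ReLU networks, and theirs is the closest precedent for our induction. They introduce an asymmetric Gram matrix that pairs global with local weights, and they compare local errors with the error at the start of the round. We use both ideas, but replace their four-term decomposition of the squared loss by one identity for the error vector. The joint induction on error and displacement comes from centralized analyses (Du et al., 2019; Lee et al., 2019).

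For deep networks, Shi et al. (2021) obtain convergence up to a term depending on the step size, Deng et al. (2022) treat ReLU activations, and Song et al. (2023) prove linear convergence with one wide layer followed by narrower ones. Convergence without an error floor is thus known in related settings. We know of no earlier proof of the five bounds below other than the argument of Jian and Liu.

**Stability of the NTK.** The usual route to kernel stability is a Lipschitz bound on the Jacobian. Zhai et al. (2023) point out that the proof of this bound by Lee et al. (2019) is flawed, and they repair the analysis by initializing the output weights at zero. Liu et al. (2020) keep Gaussian output weights and bound the Hessian through the smallness of the coordinates of back-propagated vectors. Their bound carries logarithmic factors; see also Calvo-Ordoñez et al. (2025, Lemma A.1). Huang and Yau (2020) obtain finer estimates along centralized gradient flow under higher smoothness assumptions.

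Our forward-pass estimates are standard, and our lemma exploits the same smallness of coordinates as Liu et al. The difference is that we use it in mean square and on both sides of the kernel, so no logarithm appears.

## 3. Notations and Problem Formulation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $B(\theta,R)$ for a closed Euclidean ball.

There are $M$ clients with nonempty datasets $\mathcal D_i$ of pairs $(x,y)\in\mathbb R^{n_0}\times\mathbb R^k$. Their disjoint union is $\mathcal D$, and $p_i=|\mathcal D_i|/|\mathcal D|$. The network has $L\ge2$ layers and parameters $\theta=(W_l,b_l)_{l=1}^L$, where $W_l\in\mathbb R^{n_l\times n_{l-1}}$ and $n_L=k$:

$$a_0=x,\qquad z_l=W_la_{l-1}+b_l,\qquad a_l=\sigma(z_l)\ \ (0<l<L),\qquad f(x,\theta)=z_L .$$

The initial vector $\theta^0$ has independent centered Gaussian entries, with variance $\sigma_{W_l}^2/n_{l-1}$ in $W_l$ and $\sigma_b^2$ in $b_l$. The smallest hidden width is $n$. The data, the depth, $\sigma$, $\sigma_{W_l}$ and $\sigma_b$ stay fixed as $n$ grows.

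Let $g(\theta)\in\mathbb R^{k|\mathcal D|}$ stack the errors $f(x,\theta)-y$ over $\mathcal D$. Let $J(\theta)$ be the matrix whose columns are the gradients of the coordinates of $g$. Let $Q_i$ be the orthogonal projection of $\mathbb R^{k|\mathcal D|}$ onto the coordinates of client $i$, so that $\sum_iQ_i=I$. In the notation of Jian and Liu, $Q_i=P_i^TP_i$ and $J_iP_i=JQ_i$.

Client $i$ has loss $\|Q_ig\|^2/(2|\mathcal D_i|)$ and learning rate $\eta_0/n$, so its update direction is

$$V_i(v)=-\frac{\eta_0}{n|\mathcal D_i|}\,J(v)\,Q_i\,g(v).$$

In round $t$, it starts from $\theta_i^{t\tau}=\theta^{t\tau}$ and follows, up to local time $r=\tau$, either

$$\theta_i^{t\tau+r+1}=\theta_i^{t\tau+r}+V_i(\theta_i^{t\tau+r})\quad\text{(GD)}\qquad\text{or}\qquad \frac{d}{dr}\theta_i^{t\tau+r}=V_i(\theta_i^{t\tau+r})\quad\text{(flow)}.$$

For GD, $r$ is an integer. The server then sets $\theta^{(t+1)\tau}=\sum_ip_i\theta_i^{t\tau+\tau}$. Here the superscript $t\tau+\tau$ refers to the moment just before averaging. The *model divergence* is $\sum_ip_i\|\Delta\theta_i^{(t+1)\tau}\|$, where $\Delta\theta_i^{(t+1)\tau}=\theta_i^{t\tau+\tau}-\theta^{(t+1)\tau}$.

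## 4. Convergence Analysis

Define the two-point kernel, the global NTK and the local NTKs by

$$K(u,v)=\tfrac1nJ(u)^TJ(v),\qquad \Theta^{t\tau}=K(\theta^{t\tau},\theta^{t\tau}),\qquad \Theta_i^{t\tau+r}=K(\theta_i^{t\tau+r},\theta_i^{t\tau+r})\,Q_i .$$

**Assumption 1.** The hidden widths lie in $[n,\kappa n]$ for a fixed $\kappa$.

**Assumption 2.** The analytic NTK $\Theta$, the deterministic limit in probability of $\Theta^0$ as $n\to\infty$, has smallest eigenvalue $\lambda_m>0$.

**Assumption 3.** Every training input satisfies $\|x\|\le1$.

**Assumption 4.** The activation $\sigma$ is differentiable, and $\sigma'$ is bounded and Lipschitz.

**Theorem 1.** *Under Assumptions 1–4, for every $\delta_0>0$ there are $R_0,C,N>0$ with the following property. Take any $C_1\ge0$ and any $\eta_0>0$ such that*

$$q:=1-\frac{\eta_0\tau\lambda_m}{3|\mathcal D|}+\frac{\eta_0^2\tau^2C^4}{2}e^{\eta_0\tau C^2}<1,$$

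*as is the case for all sufficiently small $\eta_0$. If $n\ge N$, then with probability at least $1-\delta_0$, both GD and the flow satisfy, for all $t\ge0$, all $i$ and all $0\le r\le\tau$,*

$$\sum_{i=1}^Mp_i\big\|\Delta\theta_i^{(t+1)\tau}\big\|\le\zeta:=\frac{2\eta_0\tau CR_0}{\sqrt n\,(1-q)},\tag{1}$$

$$\|g(\theta^{t\tau})\|\le q^tR_0+\frac{2\eta_0\tau CC_1R_0\zeta\,(1-q^t)}{(1-q)^2},\tag{2}$$

$$\|\theta^{t\tau}-\theta^0\|\le\frac{\eta_0\tau CR_0(1-q^t)}{\sqrt n\,(1-q)},\tag{3}$$

$$\|\Theta^{t\tau}-\Theta^0\|_F\le\frac{2\eta_0\tau C^3R_0(1-q^t)}{\sqrt n\,(1-q)},\tag{4}$$

$$\|\Theta_i^{t\tau+r}-\Theta_i^0\|_F\le\frac{2\eta_0rq^tC^3R_0\sqrt k}{\sqrt{n|\mathcal D_i|}}+\frac{2\eta_0\tau C^3R_0(1-q^t)\sqrt{k|\mathcal D_i|}}{(1-q)\sqrt n}.\tag{5}$$

Appendices A and B contain the complete proof. Its outline is as follows.

**Proof Sketch.**

[**Step 1**] Each entry of $K$ is built from matrix products with a Gaussian output vector at both ends. A second-moment computation shows that $K$ is nearly constant on a ball of radius $\mathcal O(n^{-1/2})$ around $\theta^0$.

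[**Step 2**] During a round, no client moves fast enough to leave a small ball around the server's model.

[**Step 3**] On that ball, client $i$ changes the global error by approximately $-h\Theta Q_ig$, where $h=\eta_0\tau/|\mathcal D|$. Since $\sum_iQ_i=I$, the partition of the data cancels and the error contracts. The radii of the balls therefore form a geometric series, which gives (1)–(5).

**Remark 1 (Relation to the original statement).** Inequalities (1)–(5) are those of Jian and Liu, who assert them for some $\eta_0>0$ and some $C_1>0$. We do not need their convention of omitting $\mathcal O(1/n)$ terms. On three points we read their printed hypotheses as in Lee et al. (2019), on whose setting their proof relies.

- Their weight variance is printed with $n_l$ in place of $n_{l-1}$. In the output layer this would make $f(x,\theta^0)$ of order $\sqrt n$, contradicting (2) at $t=0$. In the hidden layers our proof works with either convention.
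- Their activation assumption prints a Lipschitz condition on $\sigma$, which merely repeats their bound on $\sigma'$. Lee et al. impose it on $\sigma'$, and the Jacobian and Hessian bounds used by Jian and Liu require that version.
- They leave the comparability of the widths implicit in the existence of $\Theta$. By (8) below, a hidden layer enters $\Theta^0$ with weight $\|a_l\|^2/n$, which has order $n_l/n$. Lee et al. take $\kappa=1$.

**Remark 2 (No error floor).** The choice $C_1=0$ gives $\|g(\theta^{t\tau})\|\le q^tR_0$. The proof also bounds the model divergence by $(1-q)q^t\zeta$. In this regime, heterogeneity therefore leaves no residual training error at any width $n\ge N$.

## 5. Conclusion and Future Directions

The convergence theorem of Jian and Liu follows from two facts: the two-point kernel is nearly constant near initialization, and the clients' projections sum to the identity. We have not addressed their separate results on linearization and generalization, nor tracked how $N$ depends on the depth and the data. The induction uses the network only through Lemma 1 and the limit $\Theta$, so a natural next step is to prove that lemma for other architectures.

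## A. Essential Lemma

We use one standard fact: an $N_1\times N_2$ matrix with independent $\mathcal N(0,1)$ entries has expected operator norm at most $\sqrt{N_1}+\sqrt{N_2}$ (Vershynin, 2012, Theorem 5.32).

**Lemma 1 (Initial error and kernel stability).** *Suppose that Assumptions 1, 3 and 4 hold, and let $\delta>0$.*

*(i) There is $R_0$, independent of $n$, such that $\|g(\theta^0)\|\le R_0$ with probability at least $1-\delta$.*

*(ii) For every $\rho>0$ there is $c$, independent of $n$, such that with probability at least $1-\delta$,*

$$\|K(u,v)-\Theta^0\|_F\le c\,\max\{\|u-\theta^0\|,\|v-\theta^0\|\}\qquad\text{for all }u,v\in B(\theta^0,\rho/\sqrt n).\tag{6}$$

*Proof.* Let $d\le\rho/\sqrt n$ be the maximum in (6). Write $X\lesssim\alpha$ if $X\le Z\alpha$, where the random variable $Z$ does not depend on $u,v$ and is bounded in probability uniformly in $n$. Finitely many such bounds can be added and multiplied. For a nonnegative function $X$ of $\theta^0$, Markov's inequality turns a bound of this kind on the mean, or on a conditional mean, into one on $X$. A superscript $0$ marks values at $\theta^0$, and $\mathbb E_L$ denotes expectation over the initial output layer with the hidden layers held fixed.

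*Forward pass.* The Gaussian norm bound gives $\|W_1^0\|,\|b_l^0\|\lesssim\sqrt n$, and $\|W_l^0\|\lesssim1$ for $l\ge2$. The same bounds hold at $u$ and $v$, because each weight matrix and bias moves by at most $d$. Since $\|x\|\le1$ and $\sigma$ is Lipschitz, induction on $l$ gives $\|a_l\|\lesssim\sqrt n$. Next,

$$z_l-z_l^0=(W_l-W_l^0)a_{l-1}+W_l^0(a_{l-1}-a_{l-1}^0)+(b_l-b_l^0),$$

and the middle term vanishes for $l=1$. Put $S_l=\operatorname{diag}\sigma'(z_l)$. As $\sigma$ and $\sigma'$ are Lipschitz, a second induction gives

$$\|z_l-z_l^0\|,\quad\|a_l-a_l^0\|,\quad\|S_l-S_l^0\|_F\ \lesssim\ \sqrt n\,d\qquad(0<l<L).\tag{7}$$

Also $\mathbb E_L\|f(x,\theta^0)\|^2=k\big(\sigma_{W_L}^2\|a_{L-1}^0\|^2/n_{L-1}+\sigma_b^2\big)\lesssim1$. This bound does not involve $\rho$, and it proves (i).

*The kernel.* Fix two training inputs $x,\tilde x$. Evaluate plain symbols at $(x,u)$ and symbols with a tilde at $(\tilde x,v)$. By the chain rule, the corresponding $k\times k$ block of $K(u,v)$ is

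$$\sum_{l=1}^L\frac{1+\langle a_{l-1},\tilde a_{l-1}\rangle}{n}\;G_l\tilde G_l^T,\qquad G_L=I,\quad G_l=G_{l+1}W_{l+1}S_l.\tag{8}$$

The scalar coefficients have size $\lesssim1$, and by (7) they differ from their initial values by $\lesssim d$. Every factor of $G_l\tilde G_l^T$ has norm $\lesssim1$, since $W_1$ does not occur. It therefore suffices to show that, for $l<L$, each entry of $G_l\tilde G_l^T$ differs from its initial value by $\lesssim d$.

In this product, first reset the weight matrices to their initial values one at a time, keeping the diagonal factors unchanged. This changes the product by $\lesssim d$. Then write each diagonal factor as its initial value plus $\operatorname{diag}(e)$, where $\|e\|\lesssim\sqrt n\,d$ by (7), and multiply out. An entry becomes its initial value plus fewer than $4^L$ terms of the form

$$w^TA_0\operatorname{diag}(e_1)A_1\cdots\operatorname{diag}(e_m)A_m\tilde w=\langle T,\ e_1\otimes\cdots\otimes e_m\rangle,\qquad1\le m\le2L,\tag{9}$$

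where

$$T_{j_1\dots j_m}=(A_0^Tw)_{j_1}\,(A_m\tilde w)_{j_m}\prod_{s=1}^{m-1}(A_s)_{j_sj_{s+1}}.$$

Here $w$ and $\tilde w$ are rows of $W_L^0$, possibly equal. Each $A_s$ is a possibly empty product of initial hidden-layer factors, so it is independent of $W_L^0$ and $\|A_s\|\lesssim1$. In particular, $T$ does not depend on $u$ or $v$.

*The second moment.* Given the hidden layers, $(A_0^Tw)_{j_1}$ and $(A_m\tilde w)_{j_m}$ are centered Gaussians with variances at most $\sigma_{W_L}^2\|A_0\|^2/n$ and $\sigma_{W_L}^2\|A_m\|^2/n$. By Cauchy–Schwarz, any two centered Gaussians satisfy $\mathbb E[\xi^2\tilde\xi^2]\le3\,\mathbb E\xi^2\,\mathbb E\tilde\xi^2$. Hence

$$\mathbb E_L\|T\|_F^2\ \lesssim\ \frac1{n^2}\sum_{j_1,\dots,j_m}\prod_{s=1}^{m-1}(A_s)_{j_sj_{s+1}}^2\ \le\ \frac{\kappa n}{n^2}\prod_{s=1}^{m-1}\|A_s\|^2\ \lesssim\ \frac1n .$$

For the middle inequality, sum over $j_m,\dots,j_2$ in that order, using that each row of $A_s$ has norm at most $\|A_s\|$. The remaining index $j_1$ takes at most $\kappa n$ values.

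Thus $\|T\|_F\lesssim n^{-1/2}$. By Cauchy–Schwarz, the term (9) has size $\lesssim n^{-1/2}(\sqrt n\,d)^m\le\rho^{m-1}d$. The numbers of terms, layers and kernel entries do not depend on $n$, so (ii) follows. ∎

## B. Proof of Theorem 1

Let $\Lambda=\|\Theta\|$ and $C_0=\sqrt{8\Lambda}$. Apply Lemma 1 with $\delta=\delta_0/3$. Take $R_0$ from part (i), and then take $c$ from part (ii) with

$$\rho=3|\mathcal D|C_0R_0/\lambda_m .$$

Set $C=\max\{C_0,\sqrt c\}$ and $\mathcal B=B(\theta^0,\rho/\sqrt n)$. By Assumption 2, we can choose $N$ so that, for $n\ge N$, we have $\|\Theta^0-\Theta\|+c\rho/\sqrt n\le\lambda_m/(6M)$ with probability at least $1-\delta_0/3$.

With probability at least $1-\delta_0$, this inequality and both conclusions of Lemma 1 hold. The rest of the proof is deterministic on that event. For all $u,v\in\mathcal B$,

$$\|K(u,v)-\Theta\|\le\frac{\lambda_m}{6M},\qquad\|J(v)\|=\sqrt{n\|K(v,v)\|}\le\sqrt{2\Lambda n}=\frac{C_0\sqrt n}{2}.\tag{10}$$

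The condition $q<1$ implies $\eta_0\tau<2\lambda_m/(3|\mathcal D|C^4)$. Since $|\mathcal D|\ge M$ and $C^4\ge64\Lambda^2$, it follows that

$$4\eta_0\tau\Lambda\le\frac{\lambda_m}{3M\Lambda}\le1.\tag{11}$$

Define

$$h=\frac{\eta_0\tau}{|\mathcal D|},\qquad\gamma=1-\frac{h\lambda_m}{3},\qquad d_t=\frac{\eta_0\tau C_0R_0\,\gamma^t}{\sqrt n}.$$

Then $h\Lambda\le1$, $0<\gamma\le q$, and $\sum_{t\ge0}d_t=\rho/\sqrt n$. We prove by induction that

$$\|g(\theta^{t\tau})\|\le\gamma^tR_0,\qquad\|\theta^{t\tau}-\theta^0\|\le\sum_{s<t}d_s.\tag{12}$$

Both bounds hold at $t=0$. Assume them at $t$, and write $\theta=\theta^{t\tau}$, $\theta^+=\theta^{(t+1)\tau}$ and $R=\gamma^tR_0$. The ball $\mathcal B_t=B(\theta,d_t)$ is contained in $\mathcal B$.

### B.1. Bounding the Local Updates

For $v\in\mathcal B_t$, inequalities (10) and (11) give

$$\|g(v)-g(\theta)\|\le\frac{C_0\sqrt n}{2}\,d_t=4\eta_0\tau\Lambda R\le\frac{\lambda_mR}{3M\Lambda},\qquad\text{and so}\qquad\|g(v)\|\le2R.\tag{13}$$

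Hence, throughout $\mathcal B_t$,

$$\|V_i(v)\|\le\frac{\eta_0}{n|\mathcal D_i|}\cdot\frac{C_0\sqrt n}{2}\cdot2R=\frac{d_t}{\tau|\mathcal D_i|}.$$

A client that starts at the center and moves at most at this speed cannot leave $\mathcal B_t$ within time $\tau$. For GD this follows by induction on $r$. For the flow it follows by considering the first exit time, the solution being well defined because $V_i$ is locally Lipschitz. In both cases,

$$\|\theta_i^{t\tau+r}-\theta\|\le\frac{r\,d_t}{\tau|\mathcal D_i|}\le d_t\qquad(0\le r\le\tau).\tag{14}$$

By convexity $\theta^+\in\mathcal B_t$, which proves the second bound in (12) at $t+1$.

### B.2. Bounding the Global Error

Let $u$ be uniform on the segment from $\theta$ to $\theta^+$. Independently, let $r$ be uniform on $\{0,\dots,\tau-1\}$ for GD, or on $[0,\tau]$ for the flow, and put $v_i=\theta_i^{t\tau+r}$. Write $\mathbb E$ for the average over $u$ and $r$.

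The update rule says that $\theta^+-\theta=\tau\sum_ip_i\,\mathbb E V_i(v_i)$. The fundamental theorem of calculus says that $g(\theta^+)-g(\theta)=\mathbb E J(u)^T(\theta^+-\theta)$. Since $p_i/|\mathcal D_i|=1/|\mathcal D|$, these combine into the exact identity

$$g(\theta^+)=g(\theta)-h\sum_{i=1}^M\mathbb E\big[K(u,v_i)\,Q_i\,g(v_i)\big].\tag{15}$$

The points $u$ and $v_i$ lie in $\mathcal B_t$. By (10) and (13),

$$\big\|K(u,v_i)Q_ig(v_i)-\Theta Q_ig(\theta)\big\|\le\frac{\lambda_m}{6M}\cdot2R+\Lambda\cdot\frac{\lambda_mR}{3M\Lambda}=\frac{2\lambda_mR}{3M}.$$

Substitute this into (15), and use $\sum_iQ_i=I$ and $\|I-h\Theta\|=1-h\lambda_m$:

$$\|g(\theta^+)\|\le\|(I-h\Theta)g(\theta)\|+\tfrac23h\lambda_mR\le\big(1-\tfrac13h\lambda_m\big)R=\gamma R.$$

This completes the induction.

### B.3. Deriving the Five Bounds

Since $C_0\le C$ and $\gamma\le q$,

$$d_t\le\frac{\eta_0\tau CR_0\,q^t}{\sqrt n},\qquad\sum_{s<t}d_s\le\frac{\eta_0\tau CR_0(1-q^t)}{\sqrt n\,(1-q)}.\tag{16}$$

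The points $\theta_i^{t\tau+\tau}$ and $\theta^{(t+1)\tau}$ lie in $\mathcal B_t$, so their distance is at most $2d_t\le(1-q)q^t\zeta$. This proves (1).

Bounds (2) and (3) follow from (12) and (16). Bound (4) follows from (3) and (6), because $c\le C^2$.

Finally, right multiplication by $Q_i$ does not increase the Frobenius norm. Thus (6), (12) and (14) give

$$\|\Theta_i^{t\tau+r}-\Theta_i^0\|_F\le C^2\|\theta_i^{t\tau+r}-\theta^0\|\le C^2\Big(\frac{r\,d_t}{\tau|\mathcal D_i|}+\sum_{s<t}d_s\Big).$$

By (16), this is at most the right side of (5) divided by $2\sqrt{k|\mathcal D_i|}$, which proves (5). ∎

## C. Failure of the Jacobian Lipschitz Bound

This appendix is not used in the proof. Lemma 1 of Jian and Liu, quoted from Lee et al. (2019), asserts that with high probability $J/\sqrt n$ is Lipschitz near $\theta^0$ with a constant independent of $n$. The following example shows why we could not take that route.

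Take $L=3$, $n_1=n_2=n$, $k=1$, $\sigma=\tanh$, $\sigma_{W_l}=\sigma_b=1$, and a single input of norm one. By the law of large numbers, $\|a_1^0\|^2/n$ tends to a positive constant. Given the first layer, the coordinates of $z_2^0$ are independent centered Gaussians with a common variance in $[1,2]$. With probability tending to one, a fixed positive fraction of them therefore lie in the interval $[1,2]$, on which $|\tanh''|$ is bounded away from zero.

The output weights $w_j\sim\mathcal N(0,1/n)$ are independent of these coordinates. So, with probability tending to one, some index $j$ has both $z_{2,j}^0\in[1,2]$ and $|w_j|\ge\sqrt{(\log n)/n}$. Move row $j$ of $W_2$ in the unit direction $a_1^0/\|a_1^0\|$. The second derivative of $f$ in this direction at $\theta^0$ is

$$w_j\tanh''(z_{2,j}^0)\,\|a_1^0\|^2,$$

whose absolute value is at least a constant times $\sqrt{n\log n}$. Hence the Lipschitz constant of $J/\sqrt n$ on every ball around $\theta^0$ is at least a constant times $\sqrt{\log n}$. The kernel bound (6) nevertheless holds with a constant independent of the width.
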